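\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cyc}{\mathbf{c}}

\begin{document}
\begin{frontmatter}

\title{\bf Optimal rates of alternating stationary iterative methods based on symmetric single and double splittings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alternating Double Splitting (ADS) schemes carry two vectors from one splitting to the next, whereas the classical alternating schemes carry only one. In this paper, we determine what the second vector is worth. Let $A$ be symmetric positive definite, and let $A=P_i-V_i$, $i=1,\dots,m$, be splittings with $V_i$ symmetric positive semidefinite and $\sum_iP_i^{-1}\succeq\kappa^{-1}A^{-1}$. Suppose that each splitting is accelerated by a real polynomial of its own, and that the splittings are used in any periodic order. The best worst-case rate of convergence per solve is known to be of order $\kappa^{-1/2}$ for $m=1$. We prove that it is of order exactly $\kappa^{-3/4}$ for $m=2$, and of order exactly $\kappa^{-1}$ for each fixed $m\ge3$. If the polynomials are products of real relaxation steps, the order is $\kappa^{-1}$ already for $m=2$. An ADS scheme attains the order $\kappa^{-1/2}$ for each fixed $m$. The limits for single splittings persist when the polynomials change from stage to stage, provided that each has modulus at most one on $[0,1]$; the bound $\kappa^{-3/4}$ then acquires a factor $\sqrt{\ln\kappa}$.
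\end{abstract}

\end{frontmatter}

\section{Introduction}

Given a real symmetric positive definite matrix $A$ and a real vector $b$, we consider the linear system
\begin{equation}\label{sys}
Ax=b.
\end{equation}
A splitting $A=P-V$ with $P$ non-singular yields the iteration $x^{k+1}=P^{-1}(Vx^k+b)$. When several splittings are available, one may use them in turn. This idea underlies the method of Peaceman and Rachford \cite{PR} and the multiplicative subspace correction methods \cite{Xu}. Its convergence and comparison theory was developed by Benzi and Szyld \cite{BS}.

Another way to improve the basic iteration is to use a \textit{double splitting} $A=P-R+S$, due to Wo\'znicki \cite{Woz}, which leads to
\[
x^{k+1}=P^{-1}(Rx^k-Sx^{k-1}+b).
\]
This scheme was studied for monotone matrices in \cite{SH}, for Hermitian positive definite matrices in \cite{SHS}, and for rectangular matrices in \cite{JMP}. In 2019, Li \textit{et al.} \cite{LFZ} combined the two ideas. In 2020, Nandi \textit{et al.} \cite{NMM} formulated the TG-ADS and HT-ADS schemes. Under entry-wise sign conditions, they showed that a step of such a scheme is at least as good as a step of either double splitting from which it is made.

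These comparisons leave a basic question open. \textit{Does an alternating method need double splittings at all, or can single splittings be alternated so as to converge equally fast?} The classical cases suggest that single splittings suffice. For one splitting, Young \cite{Y1} showed that a cycle of relaxation parameters attains the Chebyshev rate, which is also the rate of the best two-step method \cite{GV}. For two exact block solves, over-relaxation attains the same order \cite{Y2}; see F\"alt and Giselsson \cite{FG} for two subspaces, and Peng and Yin \cite{PY} for two-block least squares.

The present article shows that these cases are exceptional. We take $m$ splittings $A=P_i-V_i$ with $V_i\succeq0$ and $\sum_iP_i^{-1}\succeq\kappa^{-1}A^{-1}$. A \textit{stage} applies an arbitrary real polynomial acceleration to one splitting. It may use any storage, but it hands only the new iterate to the next stage. We call a scheme \textit{stationary} if each splitting always occurs with the same polynomial; the periodic order of the stages is arbitrary. Table~\ref{tab} gives the best rate of convergence per solve that can be guaranteed over all such splittings.

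\begin{table}[ht]
\centering
\caption{Optimal worst-case rates per solve, up to factors depending only on $m$}\label{tab}
\begin{tabular}{lccc}
\hline
Stationary scheme & $m=1$ & $m=2$ & $m\ge3$\\
\hline
Single splittings, real relaxation steps & $\kappa^{-1/2}$ & $\kappa^{-1}$ & $\kappa^{-1}$\\
Single splittings, arbitrary real polynomials & $\kappa^{-1/2}$ & $\kappa^{-3/4}$ & $\kappa^{-1}$\\
Double splittings (ADS) & $\kappa^{-1/2}$ & $\kappa^{-1/2}$ & $\kappa^{-1/2}$\\
\hline
\end{tabular}
\end{table}

Thus the second vector is worth a factor of order $\kappa^{1/4}$ for two splittings, and of order $\kappa^{1/2}$ for three or more. The first two rows remain true if the polynomials change from stage to stage and are bounded by one in modulus on $[0,1]$, except that the bound $\kappa^{-3/4}$ is then proved with an extra factor $\sqrt{\ln\kappa}$. With this factor, the second row also limits schemes with convergent stages, of any prescribed maximal length, that are designed with full knowledge of the matrices.

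The first column and the last row of Table~\ref{tab} are classical in substance. The last row comes from accelerating a symmetric sweep \cite{She,GV}, which we do in the form due to Nesterov \cite{Nes}; see \cite{ZC} for recent work on polynomials in a composite projection map. To our knowledge, the limits in the other four entries and the scheme attaining $\kappa^{-3/4}$ are new. They cannot follow from black-box lower bounds such as \cite{WS}, since those bounds apply to ADS schemes as well. The count of $\kappa^{1/2}$ outer steps with $\kappa^{1/4}$ inner steps each also occurs in Sadiev \textit{et al.} \cite{SKR}, as an upper bound for a primal-dual method that retains a dual vector. Ryu \cite{Ryu} found a difference between two and three operators for resolvent splittings without extra variables, which concerns existence rather than speed. Our example for three splittings adapts the tree constructions of Haagerup \cite{Haa} and of Pytlik and Szwarc \cite{PS}.

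The article is organized as follows. Section 2 collects notation and known results. Section 3 formulates the schemes, proves the attainable rates and then proves the matching limits. Section 4 illustrates the results, and Section 5 summarizes them.

\section{Prerequisites}

We write $B\preceq B'$ if $B'-B$ is symmetric positive semidefinite, and $\rho(B)$ for the spectral radius of $B$. Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes positive absolute constants, and $\kappa_0$ is a sufficiently large absolute constant.

\subsection{Polynomials and the spectral radius}

\begin{theorem}[\cite{BE,GV}]\label{poly}
$(i)$ (Bernstein) A real trigonometric polynomial $f$ of degree $d$ with $|f|\le1$ satisfies $|f'|\le d$.\\
$(ii)$ (Markov) A real polynomial $p$ of degree $d$ with $|p|\le1$ on $[0,1]$ satisfies $|p'|\le2d^2$ on $[0,1]$.\\
$(iii)$ (Chebyshev) Let $\kappa>1$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Among polynomials $p$ of degree at most $d$ with $p(0)=1$, the least value of $\max_{[1/\kappa,1]}|p|$ is $2/(q^d+q^{-d})$. It is attained by a polynomial with real zeros.
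\end{theorem}

\begin{theorem}[Vesentini; Theorem 6.4.2, \cite{Ran}]\label{ves}
If the entries of a square matrix $W(t)$ are entire functions, then $\ln\rho(W(t))$ is subharmonic on $\mathbb C$.
\end{theorem}

The next result is the two-constant theorem for a disc slit along half of a radius. The number $\omega_0$ is the harmonic measure of the slit at the centre.

\begin{theorem}[Theorem 4.3.7, \cite{Ran}]\label{two}
There is an absolute constant $\omega_0\in(0,1)$ with the following property. If $t_0>0$ and $u$ is subharmonic on $\mathbb C$, with $u\le B$ on the disc $|t|\le2t_0$ and $u\le B'$ on $[t_0,2t_0]$, then $u(0)\le\omega_0B'+(1-\omega_0)B$.
\end{theorem}

\subsection{Admissible splittings}

Let $\kappa>1$. We call the splittings $A=P_i-V_i$, $i=1,\dots,m$, \textit{$\kappa$-admissible} if
\[
V_i\succeq0\quad(i=1,\dots,m),\qquad \sum_{i=1}^mP_i^{-1}\succeq\kappa^{-1}A^{-1}.
\]
The first condition holds for any symmetric positive definite $P_i$ after scaling. The second says that the splittings are jointly of quality $\kappa$; each may be arbitrarily poor on its own.

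Put $X_i=A^{1/2}P_i^{-1}A^{1/2}$. One step of the $i$th splitting multiplies the scaled error $A^{1/2}(x-A^{-1}b)$ by $T_i=I-X_i$. Let $\cC_m(\kappa)$ be the set of all $m$-tuples of real symmetric matrices, of any common order, such that
\[
0\preceq X_i\preceq I,\qquad X_1+\dots+X_m\succeq\kappa^{-1}I.
\]
Admissible splittings give exactly the tuples in $\cC_m(\kappa)$ with non-singular $X_i$: for the converse, take $P_i=A^{1/2}X_i^{-1}A^{1/2}$. These tuples are dense, since $X_i$ may be replaced by $(1-\epsilon)X_i+\epsilon I$. As the spectral radius is continuous, worst cases may be computed over $\cC_m(\kappa)$.

\section{Main results}

\subsection{Formulation of the alternating schemes}

\subsubsection{Alternating single splittings}

A \textit{stage} is a pair $(i,p)$, where $p(\lambda)=1-\lambda g(\lambda)$ is a non-constant real polynomial. It performs the update
\[
x\leftarrow x+g(P_i^{-1}A)P_i^{-1}(b-Ax),
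\]
which multiplies the scaled error by $p(X_i)$. Its \textit{cost} is $\deg p$, the number of solves with $P_i$. A \textit{cycle} $\cyc$ is a finite sequence of stages $(i_1,p_1),\dots,(i_s,p_s)$, to be repeated periodically. Its iteration matrix and its cost are
\[
W=p_s(X_{i_s})\cdots p_1(X_{i_1}),\qquad N=\sum_{j=1}^s\deg p_j.
\]
Its \textit{guaranteed rate} is
\begin{equation}\label{rate}
\cR(\cyc)=\inf_{\cC_m(\kappa)}\frac{-\ln\rho(W)}{N}.
\end{equation}
The cycle may depend on $m$ and $\kappa$ in any way. We distinguish three properties.
\begin{itemize}
\item A cycle is \textit{stationary} if $p_j$ depends only on $i_j$.
\item A real polynomial is \textit{non-expansive} if $p(0)=1$ and $|p|\le1$ on $[0,1]$. A cycle is non-expansive if all its polynomials are. This means that no stage can increase the energy norm of the error.
\item A cycle \textit{has real zeros} if all its polynomials have only real zeros. This means that it consists of steps $x\leftarrow x+\omega P_i^{-1}(b-Ax)$ with real $\omega$.
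\end{itemize}

\subsubsection{ADS scheme}

Let
\[
\eta=\frac1{m^2\kappa},\qquad\beta=\frac{1-\sqrt\eta}{1+\sqrt\eta},\qquad R_1=(1+\beta)V_1,\qquad S_1=\beta V_1.
\]
Then $A=P_1-R_1+S_1$ is a double splitting. Consider the scheme
\begin{equation}\label{ads}
\begin{cases}
y\leftarrow P_1^{-1}(R_1x^k-S_1x^{k-1}+b),\\
y\leftarrow P_i^{-1}(V_iy+b)\quad\text{for } i=2,\dots,m-1,m,m-1,\dots,2,\\
x^{k+1}=y,
\end{cases}
\end{equation}
where the middle line is omitted if $m=1$. For $m=2$, this is the HT-ADS scheme of \cite{NMM} with $R_2=V_2$ and $S_2=0$. It is also the TG-ADS scheme with $R_2=0$ and $S_2=-V_2$. Its guaranteed rate is defined as in \eqref{rate}, using the block iteration matrix which acts on $(x^k,x^{k-1})$.

\subsection{Convergence analysis}

We begin with two rates that follow by standard arguments (cf.\ \cite{Xu,Nes}).

\begin{theorem}\label{basic}
The plain cycle $(1,1-\lambda),\dots,(m,1-\lambda)$ has guaranteed rate at least $1/(2m^3\kappa)$. The ADS scheme \eqref{ads} has guaranteed rate at least $1/(2m^2\sqrt\kappa)$.
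\end{theorem}

\begin{proof}
Let each $Z_i$ be $T_i$ or $T_i^{1/2}$. Then $X_i\preceq I-Z_i^2$ and $(I-Z_i)^2\preceq I-Z_i^2$. For a unit vector $v_0$, put $v_i=Z_iv_{i-1}$, $\delta_i=\|v_{i-1}\|^2-\|v_i\|^2$ and $\delta=\sum_i\delta_i$. We have
\[
\|X_i^{1/2}v_0\|\le\|X_i^{1/2}v_{i-1}\|+\|v_{i-1}-v_0\|\le\sum_{j\le i}\sqrt{\delta_j}\le\sqrt{m\delta}.
\]
Squaring and summing over $i$ gives $\kappa^{-1}\le m^2\delta$. Hence $\|Z_m\cdots Z_1\|^2\le1-\eta$, which proves the first claim.

For $m\ge2$, the scaled errors of \eqref{ads} satisfy $e^{k+1}=H((1+\beta)e^k-\beta e^{k-1})$ with $H=T_2\cdots T_m\cdots T_2T_1$. The matrix $H$ has the same eigenvalues as $Z^\top Z$, where $Z=T_m^{1/2}T_{m-1}\cdots T_2T_1^{1/2}$. So they lie in $[0,1-\eta]$. The same holds for $H=T_1$ when $m=1$. The eigenvalues of the block iteration matrix are the roots of $z^2-(1+\beta)\lambda z+\beta\lambda$, where $\lambda$ is an eigenvalue of $H$. Since $4\beta/(1+\beta)^2=1-\eta$, the discriminant is non-positive. The roots therefore have modulus $\sqrt{\beta\lambda}\le1-\sqrt\eta$. One step uses fewer than $2m$ solves, and the second claim follows.
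\end{proof}

\begin{remark}\label{cheb}
The order $\kappa^{-1/2}$ cannot be improved by any scheme with prescribed scalar coefficients, whatever it stores. Indeed, on the scalar tuples $X_1=\dots=X_m=\lambda\in[1/\kappa,1]$, $N$ solves multiply the error by a polynomial of degree at most $N$ with value $1$ at $0$, and Theorem \ref{poly}$(iii)$ applies. For $m=1$, the same theorem shows that one stage with real zeros and degree $\lceil\sqrt\kappa\,\rceil$ attains this order.
\end{remark}

The next result shows that two single splittings admit a partial acceleration. The polynomial is an over-relaxed Fej\'er kernel, which imitates the factor $(1-k\lambda)/(1+k\lambda)$ of the Peaceman--Rachford method.

\begin{theorem}\label{fejer}
Let $m=2$, $\kappa\ge16$, $d=\lceil2\kappa^{1/4}\rceil$ and $k=d^2$. Define polynomials $\Phi$ and $p$ of degree $d-1$ by
\[
\Phi(\sin^2\phi)=\frac{\sin^2d\phi}{d^2\sin^2\phi},\qquad p=1-2\Big(1-\frac1k\Big)(1-\Phi).
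\]
Then the cycle $(1,p),(2,p)$ is stationary and non-expansive, and $\|W^k\|\le3/4$ on $\cC_2(\kappa)$. Its guaranteed rate is at least $\kappa^{-3/4}/110$.
\end{theorem}

\begin{proof}
Let $\lambda=\sin^2\phi$. The identity $d^2\csc^2d\phi=\sum_{l=0}^{d-1}\csc^2(\phi+l\pi/d)$ gives
\[
\frac1{\Phi(\lambda)}=1+\lambda\sum_{l=1}^{d-1}\csc^2\Big(\phi+\frac{l\pi}d\Big)\ge1+\frac{k\lambda}{10}
\]
whenever $\Phi(\lambda)\neq0$, because one of the angles in the last sum is within $\pi/d$ of a multiple of $\pi$. As $k\ge16$, we obtain
\[
0\le\Phi\le1,\qquad\lambda\Phi\le\frac{10}k(1-\Phi),\qquad\lambda\le2(1-\Phi)\qquad\text{on }[0,1].
\]
Put $r=(1+p)/2=k^{-1}+(1-k^{-1})\Phi$. Then $k^{-1}\le r\le1$, so $p$ is non-expansive. Also, $\lambda r\le12(1-\Phi)/k\le13(1-r)/k$. Since $1-p^2=4r(1-r)$, it follows that
\begin{equation}\label{pineq}
(1-p)^2\le k(1-p^2),\qquad\lambda r^2\le\frac4k(1-p^2)\qquad\text{on }[0,1].
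\end{equation}

Let $B_i=p(X_i)$. For a unit vector $z_0$, put $z_{2a}=(B_2B_1)^az_0$ and $z_{2a+1}=B_1z_{2a}$. Put also $\delta_j=\|z_j\|^2-\|z_{j+1}\|^2$ and $\delta=\sum_{j<2k}\delta_j=1-\|z_{2k}\|^2$. By the symmetry of $B_1$ and $B_2$, the number
\[
z_{2a}^\top z_{2a'+1}=z_0^\top B_1(B_2B_1)^{a+a'}z_0
\]
depends only on $j=a+a'$. It therefore equals $z_j^\top z_{j+1}$. For $j<2k$, the first inequality in \eqref{pineq} yields
\[
z_j^\top z_{j+1}=\tfrac12\big(\|z_j\|^2+\|z_{j+1}\|^2-\|z_j-z_{j+1}\|^2\big)\ge1-\delta-\tfrac k2\delta_j.
\]
Let $u=\frac1k\sum_{a=0}^{k-1}z_{2a}$ and $w=\frac1k\sum_{a=0}^{k-1}z_{2a+1}$. Each value of $j$ arises from at most $k$ pairs $(a,a')$. Hence $u^\top w\ge1-\frac32\delta$.

Now put
\[
y_1=r(X_1)u=\frac{u+w}2,\qquad y_2=r(X_2)w=y_1+\frac{z_{2k}-z_0}{2k}.
\]
Then $\|y_1\|^2\ge u^\top w$ and $\|y_1-y_2\|\le1/k$. Convexity and the second inequality in \eqref{pineq} give $y_1^\top X_1y_1+y_2^\top X_2y_2\le4\delta/k^2$. Therefore,
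\[
\frac{1-\frac32\delta}{\kappa}\le y_1^\top(X_1+X_2)y_1\le y_1^\top X_1y_1+2y_2^\top X_2y_2+2\|y_1-y_2\|^2\le\frac{8\delta+2}{k^2}.
\]
Since $k^2\ge16\kappa$, we get $\delta\ge7/16$, i.e., $\|z_{2k}\|\le3/4$. The cost of $k$ cycles is less than $2d^3$, and $d\le\frac52\kappa^{1/4}$. This gives the stated rate.
\end{proof}

\subsection{Two reduction lemmas}

We now turn to the limits on the rate. The first lemma shows that a stationary cycle gains nothing from expansive polynomials.

\begin{lemma}\label{norm}
Let $\cyc$ be a stationary cycle with $\cR(\cyc)>0$. Then there is a stationary non-expansive cycle $\tilde\cyc$ with $\cR(\cyc)\le\cR(\tilde\cyc)$. If $\cyc$ has real zeros, then so has $\tilde\cyc$.
\end{lemma}

\begin{proof}
Let $q_i$ be the polynomial used with the $i$th splitting, and let $\lambda_i$ maximize $|q_i|$ on $[0,1]$. Put $\lambda_i=0$ if that splitting is not used. Since $|q_i(\lambda_i)|\ge1$, the scalar tuple $(\lambda_1,\dots,\lambda_m)$ gives $\rho(W)\ge1$. So it is not in $\cC_m(\kappa)$, and every $\lambda_i$ is less than $1$. Define $\tilde\cyc$ by the non-expansive polynomials
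\[
\tilde q_i(\lambda)=\frac{q_i(\lambda_i+(1-\lambda_i)\lambda)}{q_i(\lambda_i)}.
\]
They have the same degrees as the $q_i$, and real zeros are preserved. If $(X_i)\in\cC_m(\kappa)$, then the matrices $X_i'=\lambda_iI+(1-\lambda_i)X_i$ also form a tuple in $\cC_m(\kappa)$, because $X_i\preceq X_i'\preceq I$. The iteration matrix of $\cyc$ at $(X_i')$ is that of $\tilde\cyc$ at $(X_i)$, multiplied by a number of modulus at least one.
\end{proof}

The second lemma converts a bound on short products, at complex values of a parameter, into a bound on the rate of a cycle of any length.

\begin{lemma}\label{transfer}
Let $\cyc$ be a cycle and let $t_0,K>0$. Let $X_1(t),\dots,X_m(t)$ be square matrices whose entries are entire functions. Suppose that\\
$(a)$ the matrices $X_i(0)$ have a common non-zero null vector;\\
$(b)$ for each $t\in[t_0,2t_0]$, the tuple $(X_i(t))$ is simultaneously similar to a member of $\cC_m(\kappa)$;\\
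$(c)$ in some operator norm and for all complex $t$ with $|t|\le2t_0$, every stage of $\cyc$, and every product of stages of $\cyc$ with total cost at most $K$, has norm at most $10$.\\
Then $\cR(\cyc)\le C/K$.
\end{lemma}

\begin{proof}
Divide the stages of $W(t)^k$ into consecutive groups, closing a group as soon as its cost exceeds $K$. There are at most $kN/K+1$ groups, and each has norm at most $100$ by $(c)$. Letting $k\to\infty$, we obtain
\[
u(t):=\ln\rho(W(t))\le\frac NK\ln100\qquad(|t|\le2t_0).
\]
By $(a)$, $W(0)$ has the eigenvalue $1$, so $u(0)\ge0$. Theorems \ref{ves} and \ref{two} now give a point $t\in[t_0,2t_0]$ with $u(t)\ge-(N/K)\,\omega_0^{-1}\ln100$. The result follows from $(b)$.
\end{proof}

\subsection{Limits on the rate: two splittings}

We start from two commuting matrices and conjugate one of them by a Householder reflection. In the resulting example, the slowest error component is changed only at the switches between the splittings. The size of each change is limited by the energy that is lost in the two adjacent stages.

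Let $\mu$ be a probability measure with finite support in $(0,1]^2$. Assume that it is invariant under $(x,y)\mapsto(y,x)$, and that
\begin{equation}\label{M}
\int\frac{d\mu}{x+y}\le2,\qquad\int\frac{xy}{x+y}\,d\mu\ge\frac14,\qquad x+y\ge\frac4\kappa\ \text{ on the support of }\mu.
\end{equation}

\begin{theorem}\label{general}
Let $m=2$ and $\kappa\ge\kappa_0$, and let $\mu$ be as above. Let $\cP_1$ and $\cP_2$ be sets of non-constant non-expansive polynomials, each closed under multiplication. Suppose that $\gamma,D>0$ and
\begin{equation}\label{loss}
\int\min\{1-p(x)^2,\,1-q(y)^2\}\,d\mu\ge\frac{\gamma}{\deg p+\deg q}
\end{equation}
for all $p\in\cP_1$ and $q\in\cP_2$ with $\deg p+\deg q\le D$. Let $\cyc$ be a cycle in which every stage $(i,p)$ satisfies
\begin{equation}\label{convex}
p=1-\tau+\tau\tilde p\qquad\text{for some }\tilde p\in\cP_i\text{ and }0<\tau\le1.
\end{equation}
Then $\cR(\cyc)\le C/\min\{\gamma\kappa,\,D\sqrt\kappa\}$.
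\end{theorem}

\begin{proof}
Adjoin the point $o=(0,0)$ to the support of $\mu$, and consider the space of functions $a$ on this finite set. Let $D_1$ and $D_2$ denote multiplication by $x$ and by $y$. Define
\[
\varphi_t(a)=t\,a(o)+(1-t)\int a\,d\mu,\qquad\Sigma_ta=a-2\varphi_t(a),
\]
where a scalar stands for a constant function. Since $\varphi_t(1)=1$, we have $\Sigma_t^2=I$. We apply Lemma \ref{transfer} with
\[
X_1(t)=D_1,\qquad X_2(t)=\Sigma_tD_2\Sigma_t,\qquad t_0=\frac8\kappa,\qquad K=10^{-3}\min\Big\{\frac\gamma{t_0},\frac D{\sqrt{t_0}}\Big\}.
\]
We may assume that $t_0\le1/144$. Condition $(a)$ holds, the null vector being the indicator function of $o$.

\medskip
\textit{Condition $(b)$.} Let $t\in[t_0,2t_0]$. For the inner product $\varphi_t(aa')$ on real functions, with norm $\|\cdot\|_t$, the map $\Sigma_t$ is an orthogonal reflection. So both $X_i(t)$ are self-adjoint with spectrum in $[0,1]$.

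Given a real function $a$, put $J=2\varphi_t(a)$. Let $\psi=y/(x+y)$, with $\psi(o)=\frac12$, and let $g=a-J\psi$. The symmetry of $\mu$ gives $\varphi_t(\psi)=\frac12$, and so $\varphi_t(g)=0$. The quadratic form of $X_1(t)+X_2(t)$ at $a$ is
\[
(1-t)\int\big(xa^2+y(a-J)^2\big)\,d\mu=Q_1+Q_2,
\]
where
\[
Q_1=(1-t)\int(x+y)g^2\,d\mu,\qquad Q_2=(1-t)J^2\int\frac{xy}{x+y}\,d\mu.
\]
By \eqref{M} and the Cauchy--Schwarz inequality,
\[
t\,g(o)^2=\frac{(1-t)^2}t\Big(\int g\,d\mu\Big)^2\le\frac2tQ_1\le\frac\kappa4Q_1,\qquad(1-t)\int g^2d\mu\le\frac\kappa4Q_1,\qquad J^2\le8Q_2.
\]
Hence $\|a\|_t^2\le2\|g\|_t^2+2J^2\le\kappa Q_1+16Q_2\le\kappa(Q_1+Q_2)$. This proves $(b)$.

\medskip
\textit{The effect of one switch.} From now on, $t$ is complex with $|t|\le2t_0$. On complex functions we use the fixed norm
\[
\|a\|^2=t_0|a(o)|^2+\int|a|^2d\mu.
\]
Let $J=2\varphi_t(a)$ and $\hat a=\Sigma_ta=a-J$. The Cauchy--Schwarz inequality gives $|J|\le3\|a\|$. Since $\varphi_t(a+\hat a)=0$, we have
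\begin{align*}
\|\hat a\|^2-\|a\|^2&=-\operatorname{Re}\Big[\bar J\Big(t_0(a+\hat a)(o)+\int(a+\hat a)\,d\mu\Big)\Big]\\
&=-\operatorname{Re}\Big[\bar J\Big(t_0-\frac t{1-t}\Big)(a+\hat a)(o)\Big]\le4\sqrt{t_0}\,|J|\,\big(\|a\|+\|\hat a\|\big).
\end{align*}
Therefore,
\begin{equation}\label{switch}
\|\Sigma_ta\|\le\|a\|+4\sqrt{t_0}\,|J|\le2\|a\|.
\end{equation}
A non-expansive polynomial in $D_1$ or $D_2$ is a contraction. So every stage has norm at most $4$.

\medskip
\textit{Condition $(c)$.} Consider a product of stages with cost at most $K$. We expand it by \eqref{convex} and merge adjacent factors that belong to the same splitting. It becomes a convex combination of the identity and of products
\begin{equation}\label{word}
\Sigma_t^{\epsilon}\,p_s(D_{i_s})\,\Sigma_t\cdots\Sigma_t\,p_1(D_{i_1})\,\Sigma_t^{\epsilon'},\qquad\epsilon,\epsilon'\in\{0,1\},
\end{equation}
in which the indices $i_j$ alternate, $p_j\in\cP_{i_j}$ and $\sum_j\deg p_j\le K$. It suffices to bound \eqref{word}.

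For $a_0\neq0$, define
\[
a_j'=p_j(D_{i_j})a_{j-1}\quad(1\le j\le s),\qquad a_j=\Sigma_ta_j'=a_j'-J_j\quad(1\le j<s),
\]
and put
\[
\delta_j=\|a_{j-1}\|^2-\|a_j'\|^2,\qquad M=\max_{0\le j<s}\|a_j\|,\qquad v=\frac{\sqrt{t_0}}M\sum_{j=1}^{s-1}|J_j|.
\]
By \eqref{switch} and telescoping,
\begin{equation}\label{energy}
M\le\|a_0\|+4vM,\qquad\Delta:=\sum_{j=1}^s\delta_j\le(1+8v)M^2.
\end{equation}

Let $f_j$ be the function $1-p_j(x)^2$ if $i_j=1$, and $1-p_j(y)^2$ if $i_j=2$. Since $p_j(0)=1$, we have $\delta_j=\int f_j|a_{j-1}|^2d\mu$. At every point, $|J_j|=|a_j'-a_j|\le|a_{j-1}|+|a_j|$. Thus
\[
\min\{f_j,f_{j+1}\}\,|J_j|^2\le2\big(f_j|a_{j-1}|^2+f_{j+1}|a_j|^2\big).
\]
Let $\ell_j=\deg p_j+\deg p_{j+1}$, so that $\sum_j\ell_j\le2K$. If $\ell_j\le D$, then integration and \eqref{loss} give
\[
|J_j|^2\le\frac{2\ell_j}\gamma(\delta_j+\delta_{j+1}).
\]
There are at most $2K/D$ other indices $j$, and for these we use $|J_j|\le3M$. By the Cauchy--Schwarz inequality,
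\[
\sum_{j=1}^{s-1}|J_j|\le\sqrt{\frac{8K\Delta}\gamma}+\frac{6KM}D.
\]
The choice of $K$ and \eqref{energy} now yield
\[
v\le\sqrt{0.008}\,\sqrt{1+8v}+0.006\le0.09(1+4v)+0.006.
\]
Hence $v\le0.15$, and \eqref{energy} gives $\|a_s'\|\le M\le2.5\|a_0\|$. Each of the two outer factors in \eqref{word} has norm at most $2$. So \eqref{word} has norm at most $10$, and Lemma \ref{transfer} applies.
\end{proof}

Three choices of $\mu$ give the three bounds for two splittings.

\begin{theorem}\label{mtwo}
Let $m=2$ and $\kappa\ge\kappa_0$, and let $\cyc$ be a non-expansive cycle. Then\\
$(i)$ $\cR(\cyc)\le C\kappa^{-3/4}\sqrt{\ln\kappa}$;\\
$(ii)$ $\cR(\cyc)\le C\kappa^{-3/4}$ if $\cyc$ is stationary;\\
$(iii)$ $\cR(\cyc)\le C\kappa^{-1}$ if $\cyc$ has real zeros.
\end{theorem}

\begin{proof}
Every non-constant non-expansive polynomial $p$ can be written as $1-\tau+\tau\tilde p$, where $0<\tau\le1$ and $\tilde p$ is non-expansive with a zero in $(0,1]$. Indeed, take $\tau=1$ if $p$ has such a zero, and $\tau=1-\min_{[0,1]}p$ otherwise. We write $[x,y]$ for the unit mass at the point $(x,y)$.

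\medskip
\textit{Case $(i)$.} Let $\cP_1=\cP_2$ consist of the non-expansive polynomials with a zero in $(0,1]$. Put
\[
D=\frac{\kappa^{1/4}}{\sqrt{\ln\kappa}},\qquad n=\lceil2\pi D\rceil,\qquad\theta=\frac1{2+2\ln n}.
\]
Let $\nu$ be the uniform probability measure on the points $\sin^2(k\pi/2n)$, $k=1,\dots,n$, and let
\[
\mu=(1-\theta)[1,1]+\theta\,\nu\otimes\nu.
\]
The $k$th point is at least $(k/n)^2$. Hence
\[
\int\frac{d(\nu\otimes\nu)}{x+y}\le\sum_{k,l=1}^n\frac1{k^2+l^2}\le2+2\ln n,
\]
and \eqref{M} holds for $\kappa\ge\kappa_0$.

Let $p\in\cP_1$ have degree $d\le D$. The trigonometric polynomial $p(\sin^2(\phi/2))$ equals $1$ at $0$ and vanishes at some $\phi_0\in(0,\pi]$. By Theorem \ref{poly}$(i)$, $\phi_0\ge1/d$, and its modulus is at most $\frac12$ on $[\phi_0-1/(2d),\phi_0]$. This interval contains at least $\lfloor n/(2\pi d)\rfloor\ge n/(4\pi d)$ of the points $k\pi/n$. So $\nu\{|p|\le\frac12\}\ge1/(4\pi d)$.

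For polynomials of degrees $d$ and $d'$ with $d+d'\le D$, the integral in \eqref{loss} is therefore at least
\[
\frac34\cdot\frac\theta{16\pi^2dd'}\ge\frac\theta{53D(d+d')}.
\]
Theorem \ref{general} with $\gamma=\theta/(53D)$ proves $(i)$.

\medskip
\textit{Case $(ii)$.} Write the polynomials of the two splittings in the above form, and let $x_0,y_0\in(0,1]$ be zeros of the respective $\tilde p$. If a splitting is not used, take the corresponding number to be $1$. Let $\cP_1$ and $\cP_2$ consist of the non-expansive polynomials that vanish at $x_0$ and at $y_0$, respectively. Put $D=\kappa^{1/4}$ and $\gamma=1/(16D)$. Theorem \ref{poly}$(ii)$ gives $x_0\ge1/(2(\deg p)^2)$ for every $p\in\cP_1$.

If $x_0+y_0<4/\kappa$, then no $p\in\cP_1$ has degree at most $D$. So \eqref{loss} is void, and we take $\mu=[1,1]$. Otherwise, take
\[
\theta=\frac{x_0+y_0}4,\qquad\mu=(1-\theta)[1,1]+\frac\theta2\big([x_0,y_0]+[y_0,x_0]\big).
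\]
Then \eqref{M} holds. For $\deg p\le D$, the integral in \eqref{loss} is at least $\theta/2\ge x_0/8\ge\gamma/\deg p$. In both cases, Theorem \ref{general} proves $(ii)$.

\medskip
\textit{Case $(iii)$.} Put $\alpha=e^{-1/512}$. Let $\cP_1=\cP_2$ consist of the non-expansive polynomials $p$ for which the set
\[
E_p=\{x\in[\tfrac12,1]:|p(x)|\le\alpha\}
\]
has length at least $\frac14$. This class is closed under multiplication. We first verify \eqref{convex} for a non-expansive $p$ with real zeros $r_1,\dots,r_d$. The function $f=-\ln|p|$ is non-negative on $[0,1]$, and $f''(x)=\sum_k(x-r_k)^{-2}$ away from the zeros.

Suppose that some $r_k$ lies in $[-1,2]$. Remove the zeros from $[\frac12,1]$, and consider a remaining interval, of length $\ell$. Either one of its endpoints is a zero, or $\ell=\frac12$. In both cases, $f''\ge1/(16\ell^2)$ on it. The part of it where $f<1/512$ is an interval, of length $w$ say. At the midpoint of that part,
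\[
0\le f\le\frac1{512}-\frac{w^2}{128\ell^2}.
\]
Thus $w\le\ell/2$, and so $p\in\cP_1$.

Suppose that no $r_k$ lies in $[-1,2]$. On $[0,1]$, $f$ is then convex and non-decreasing, with $f(0)=0$ and $\max f''\le4\min f''$. Taylor's formula gives $f(1)\le16f(\frac12)$. By the concavity of $1-e^{-u}$, we get $1-p(x)\ge(1-p(1))/16$ on $[\frac12,1]$. With $\tau=1-p(1)$, the polynomial $\tilde p=1-(1-p)/\tau$ takes values in $[0,1]$ on $[0,1]$, and is at most $15/16<\alpha$ on $[\frac12,1]$. So $\tilde p\in\cP_1$.

Finally, let $D=\kappa$ and $n=\lceil8D\rceil+4$. Let $\nu$ be uniform on the points $\frac12+k/(2n)$, $k=1,\dots,n$, and let $\mu=\nu\otimes\nu$. Then \eqref{M} holds. If $p\in\cP_1$ has degree $d\le D$, then $E_p$ is a union of at most $2d+1$ intervals. It therefore contains at least $n/2-(2d+1)\ge n/4$ of these points. Hence \eqref{loss} holds with $\gamma=(1-\alpha^2)/16$, and Theorem \ref{general} proves $(iii)$.
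\end{proof}

\subsection{Limits on the rate: three or more splittings}

With three splittings, no loss of energy is needed in the example. The contributions of different stages can be sent in orthogonal directions along a tree.

\begin{theorem}\label{mthree}
Let $m\ge3$ and $\kappa\ge\kappa_0$. Every non-expansive cycle satisfies $\cR(\cyc)\le C/\kappa$. The bound holds even if the infimum in \eqref{rate} is restricted to tuples of orthogonal projections.
\end{theorem}

\begin{proof}
Put $t_0=7/\sqrt\kappa$ and $K=1/(25t_0^2)$. We may assume that $K\ge1$. A word in the letters $1,2,3$ is \textit{reduced} if no two adjacent letters are equal. For a reduced word $g$, let $ig$ be obtained by deleting the first letter of $g$ if that letter is $i$, and by prefixing $i$ otherwise.

Take a space with an orthonormal basis consisting of a vector $v$ and vectors $e_g$, one for each reduced word of length at most $K+1$. Define symmetric involutions $F_1,F_2,F_3$ by
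\[
F_iv=v,\qquad F_ie_g=\begin{cases}e_{ig}&\text{if $ig$ has length at most }K+1,\\-e_g&\text{otherwise.}\end{cases}
\]
Let $w=(e_\emptyset-e_1)/\sqrt2$, so that $F_1w=-w$. Let $G(t)$ be the rotation in the plane of $w$ and $v$ with $G(t)w=\cos t\,w+\sin t\,v$. Put
\[
F_1(t)=G(t)F_1G(-t)=G(2t)F_1,\qquad F_2(t)=F_2,\qquad F_3(t)=F_3.
\]
Finally, put $X_i(t)=(I-F_i(t))/2$ for $i\le3$, and $X_i(t)=X_3(t)$ for $i>3$. We verify the conditions of Lemma \ref{transfer}. Condition $(a)$ holds with the vector $v$.

\medskip
\textit{Condition $(b)$.} For real $t$, the $X_i(t)$ are orthogonal projections. The words $g$ and $ig$ are neighbours in a tree of degree three. Deleting the edge between $\emptyset$ and $1$ leaves two rooted binary trees. In them, each word has two children and is the child of at most one word. Let $\xi=\alpha v+a$ with $a=\sum_ga_ge_g$, and put $a_g=0$ for longer words. Then
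\[
Q:=\sum_{i=1}^3\xi^\top X_i(t)\xi\ge(\alpha\sin t+w^\top a\cos t)^2+\frac12\sum_g\ \sum_{g'\text{ child of }g}(a_g-a_{g'})^2.
\]
Since $(a_g-a_{g'})^2\ge a_g^2/4-a_{g'}^2/3$, the last term is at least $\|a\|^2/12$. Hence $\|a\|^2\le12Q$ and $\alpha^2\sin^2t\le24Q$. For $t\in[t_0,2t_0]$ we have $\sin t\ge6/\sqrt\kappa$, and so
\[
\|\xi\|^2\le\frac{36Q}{\sin^2t}\le\kappa Q.
\]

\medskip
\textit{Condition $(c)$.} Since $X_i(t)$ is idempotent, a stage has the form
\[
p(X_i(t))=\frac{1+p(1)}2I+\frac{1-p(1)}2F_i(t),
\]
which is a convex combination because $|p(1)|\le1$. So a single stage, or a product of cost at most $K$, is a convex combination of matrices $F_{i_n}(t)\cdots F_{i_1}(t)$ with $i_n\cdots i_1$ reduced and $n\le K$.

In such a matrix, move all the rotations to the left. It becomes the orthogonal matrix $F_{i_n}\cdots F_{i_1}$, multiplied on the left by one rotation through $2t$ for each $j$ with $i_j=1$. This rotation acts in the plane of $v$ and
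\[
w_j=F_{i_n}\cdots F_{i_{j+1}}w=\frac{e_{i_n\cdots i_{j+1}}-e_{i_n\cdots i_j}}{\sqrt2}.
\]
The two words here have lengths $n-j$ and $n-j+1$. No two consecutive values of $j$ occur, so the vectors $w_j$ are orthonormal.

Let $|t|\le2t_0$, $c=\cos2t$ and $\sigma=\sin2t$. Then $|\sigma|\le5t_0$, so $n|\sigma|^2\le1$. Also $|c|^2\le1+|\sigma|^2\le2$, and hence $\max\{1,|c|\}^n\le\sqrt e$. Apply the rotations in turn to a unit vector $\alpha v+a$ with $a\perp v$. Each coordinate along a $w_j$ is involved only once. So the coordinate along $v$ never exceeds
\[
\sqrt e\,\big(|\alpha|+|\sigma|\sqrt n\,\|a\|\big)\le\sqrt{2e}<2.4
\]
in modulus. The final component orthogonal to $v$ has norm at most $\sqrt2+2.4|\sigma|\sqrt n<3.9$. The product thus has norm less than $7$. Lemma \ref{transfer} now gives $\cR(\cyc)\le C/K$, and its proof uses only the tuples $(X_i(t))$ with real $t$.
\end{proof}

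\subsection{Comparison results}

Combining Lemma \ref{norm} with Theorems \ref{basic}, \ref{fejer}, \ref{mtwo} and \ref{mthree}, we obtain the main result. Together with Remark \ref{cheb}, it proves Table~\ref{tab}.

\begin{theorem}\label{main}
Let $m\ge2$ and $\kappa\ge\kappa_0$.\\
$(i)$ If $m=2$, the supremum of $\cR(\cyc)$ over all stationary cycles lies between $\kappa^{-3/4}/110$ and $C\kappa^{-3/4}$. The supremum over all non-expansive cycles lies between $\kappa^{-3/4}/110$ and $C\kappa^{-3/4}\sqrt{\ln\kappa}$.\\
$(ii)$ If $m=2$, the supremum over all cycles that have real zeros and are stationary or non-expansive lies between $1/(16\kappa)$ and $C/\kappa$.\\
$(iii)$ If $m\ge3$, the supremum over all cycles that are stationary or non-expansive lies between $1/(2m^3\kappa)$ and $C/\kappa$.\\
$(iv)$ The ADS scheme \eqref{ads} has guaranteed rate at least $1/(2m^2\sqrt\kappa)$.
\end{theorem}

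So far, the cycle was chosen before the splittings. One might hope to do better by fitting the order and the polynomials to the given matrices. The next result shows that this does not help in the worst case, as long as each stage has spectral radius at most one.

\begin{theorem}\label{one}
Let $m\ge2$, $\kappa\ge\kappa_0$ and $L\ge1$. Let $B=C\kappa^{-3/4}\sqrt{\ln\kappa}$ if $m=2$, and $B=C/\kappa$ if $m\ge3$, with $C$ as in Theorem \ref{main}. Then every symmetric positive definite matrix $A$ of sufficiently large order has $\kappa$-admissible splittings with the following property. Every cycle of cost $N\le L$ with $\rho(p_j(X_{i_j}))\le1$ for all $j$ satisfies
\[
\rho(W)\ge e^{-2BN}.
\]
For the same splittings, the block iteration matrix of \eqref{ads} has spectral radius at most $1-1/(m\sqrt\kappa)$.
\end{theorem}

\begin{proof}
Fix indices $i_1,\dots,i_s$ and positive degrees $d_1,\dots,d_s$ with $N=\sum_jd_j\le L$. There are finitely many such choices. In the affine space of real polynomials $(p_1,\dots,p_s)$ with $p_j(0)=1$ and $\deg p_j\le d_j$, the set $\cS$ of non-expansive tuples is compact.

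By Theorem \ref{main}, each point of $\cS$ satisfies $\rho(W)>e^{-2BN}$ for some member of $\cC_m(\kappa)$; constant polynomials are simply deleted from the cycle. We may take this member to be non-singular. The strict inequality persists in a neighbourhood of the point. So finitely many members of $\cC_m(\kappa)$ serve for an open set $\mathcal U\supseteq\cS$.

Let $\cS_r$ be the set on which $|p_j(k/2^r)|\le1$ for all $j$ and all $k=1,\dots,2^r$. For $2^r\ge L$, these sets are compact and decreasing, with intersection $\cS$. Hence $\cS_r\subseteq\mathcal U$ for some $r$, which we take large enough for all the choices above.

Form the direct sum of all the selected members of $\cC_m(\kappa)$, and of all scalar tuples with one entry equal to some $k/2^r$ and the other entries equal to $1$. Add scalar tuples $(1,\dots,1)$ to reach the order of $A$. The result is a non-singular member of $\cC_m(\kappa)$, and so it comes from $\kappa$-admissible splittings of $A$. A cycle whose stages have spectral radius at most one lies in $\cS_r\subseteq\mathcal U$. One of the summands then gives $\rho(W)>e^{-2BN}$. The last assertion was shown in the proof of Theorem \ref{basic}.
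\end{proof}

Since $\|W\|\ge\rho(W)$, Theorem \ref{one} also bounds the worst-case reduction of the energy norm by any finite non-periodic sequence of such stages with cost at most $L$.

\begin{remark}
The results carry over to the rectangular setting of \cite{NMM}. Let $A=P_i-V_i$ be proper splittings, i.e., let $P_i$ have the same range and null space as $A$. Replace $P_i^{-1}$ by the Moore--Penrose inverse $P_i^\dagger$. A step then multiplies $A(x-A^\dagger b)$ by $I-X_i$, where $X_i$ is the restriction of $AP_i^\dagger$ to the range of $A$. Every non-singular operator $X_i$ on this range arises in this way, from $P_i=X_i^{-1}A$. So all the rates above hold for proper splittings with $(X_i)\in\cC_m(\kappa)$.
\end{remark}

\section{Examples}

The following examples are consequences of the proofs above; they do not report numerical experiments.

\begin{example}
Let $m=2$ and $\kappa=10^8$. We count the solves needed, asymptotically, to reduce the error by the factor $e$. The proofs of Theorems \ref{basic} and \ref{fejer} give at most $1.6\times10^9$ for the plain cycle, $5.6\times10^7$ for the Fej\'er cycle with $d=200$, and $4\times10^4$ for the ADS scheme.
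\end{example}

\begin{example}
For stationary cycles, the bound $C\kappa^{-3/4}$ is witnessed by matrices of order at most four. Suppose, for instance, that both splittings use the same non-expansive polynomial, and that it has a zero $x_0\in[2/\kappa,1]$. In an orthonormal basis, the proof of Theorem \ref{mtwo}$(ii)$ produces
\[
X_1=\operatorname{diag}(0,x_0,1),\qquad X_2=(I-2ww^\top)X_1(I-2ww^\top),
\]
where
\[
w=\Big(\sqrt t,\ \sqrt{(1-t)x_0/2},\ \sqrt{(1-t)(1-x_0/2)}\Big)^\top
\]
for some $t\in[8/\kappa,16/\kappa]$. The eigenvalue $x_0$ is responsible for the loss of energy at each switch. It has no counterpart when the two solves are exact projections, which is the case covered by \cite{Y2,FG}.
\end{example}

\begin{example}
Let the rows of $B_i$, $i=1,2,3$, be an orthonormal basis of the range of the projection $X_i(t)$ in Theorem \ref{mthree}, and stack the three blocks into a rectangular matrix. Its singular values lie in $[\kappa^{-1/2},\sqrt3]$. For a consistent system with this matrix, the block Kaczmarz step
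\[
x\leftarrow x+\omega B_i^\dagger(b_i-B_ix)
\]
is the stage $(i,1-\omega\lambda)$. Hence no periodic order of the three blocks, with any step-dependent parameters $\omega\in[0,2]$, has rate better than $C/\kappa$ for all $t\in[t_0,2t_0]$. For two blocks, one constant parameter gives a rate of order $\kappa^{-1/2}$ \cite{FG}.
\end{example}

\section{Conclusions}

We have compared alternating single splittings with alternating double splittings, per solve and in the worst case over $\kappa$-admissible symmetric splittings. The findings are as follows.

\begin{itemize}
\item The optimal rate of a stationary cycle of single splittings is of order $\kappa^{-3/4}$ for two splittings and $\kappa^{-1}$ for any fixed larger number. With real relaxation steps, it is of order $\kappa^{-1}$ for two splittings as well (Theorem \ref{main}).

\item An ADS scheme has the optimal order $\kappa^{-1/2}$ for any fixed number of splittings. A stationary scheme can therefore attain this order for $m\ge2$ only by carrying more than the current iterate from one splitting to the next. Summing the corrections of several splittings, or applying a polynomial to a whole sweep, are other ways of doing so.

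\item The separation persists for non-expansive cycles with varying polynomials. It also persists for cycles of bounded cost that are fitted to the matrices, if each stage has spectral radius at most one (Theorem \ref{one}).
\end{itemize}

Two questions remain open. We do not know whether the factor $\sqrt{\ln\kappa}$ in Theorem \ref{mtwo}$(i)$ can be removed. Our bounds also do not cover cycles that are neither stationary nor non-expansive, in which one stage may amplify the error and a later stage may compensate for it.

\end{document}
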